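# When Discretization and Backstepping Commute: A Wave-Speed Threshold for the Upwind Model of Linearized Congested Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A freeway controller can be designed on a partial differential equation (PDE) and then discretized, or designed directly on a cell model. This paper determines when the two routes agree for backstepping. We treat linear $2\times2$ hyperbolic systems with constant speeds, $C^2$ couplings and nonzero inlet reflection, discretized on $N$ cells by the explicit upwind scheme with fixed Courant numbers in $(0,1)$. The class contains the linearized Aw–Rascle–Zhang (ARZ) model, with vehicle speed $\lambda_1$ and congestion wave speed $\lambda_2$. Unless the continuous gain vanishes, the discrete backstepping gains converge to it if $\lambda_1<\lambda_2$, converge only weakly if $\lambda_1=\lambda_2$, and grow exponentially if $\lambda_1>\lambda_2$. The same threshold limits every static linear feedback with bounded gains. For the ARZ model with constant relaxation time, the best decay rate has order $N$ if $\lambda_1\le\lambda_2$ and order $N^{1/3}(\ln N)^{2/3}$ otherwise. In the second case, one jump in a derivative of the relaxation time lowers it to $\ln N$. For $\lambda_1>\lambda_2$ we also find the exact time, in the worst case over the couplings, that inputs of bounded energy need to reach exponential accuracy. Sufficiently accurate neural operator approximations of the continuous gain stabilize all fine meshes in every regime.

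**Keywords:** Freeway traffic control; Partial differential equations; Backstepping control; Discretization; Neural operators

## 1. Introduction

In congested traffic, vehicles move downstream while speed oscillations move upstream. The ARZ model (Aw and Rascle, 2000; Zhang, 2002) describes both waves, and outlet actuation can remove the oscillations from its linearization in finite time (Yu and Krstic, 2019). Controllers are nevertheless simulated, and often designed, on finitely many cells. This paper asks how much of the PDE design survives on such a model.

### 1.1 Freeway traffic control

Zhang, Zhong and Yu (2024) divide freeway control into two families.

**Discretize then design** starts from a finite-dimensional plant, such as the cell transmission model (Daganzo, 1994), and applies finite-dimensional methods (Gomes and Horowitz, 2006).

**Design then discretize** derives the control law from the PDE and samples it. PDE backstepping (Vazquez et al., 2011; Coron et al., 2013) belongs to this family. Zhang et al. (2024) favor this route on qualitative grounds. They do not compare the two mathematically.

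**Discretized boundary control** has been studied from several directions, summarized in Table 1. The closest work is that of Balogh and Krstic (2002). They derived backstepping gains for a heat equation from its finite-difference model and obtained bounded, oscillating kernels. It is also known that spurious numerical modes can destroy mesh-uniform controllability of waves (Zuazua, 2005). Vanishing viscosity lengthens the null-control time of a scalar transport equation, by an amount determined by Koike and Laheurte (2026). To our knowledge, neither the limit of discrete backstepping nor the optimal decay rate was known for coupled hyperbolic systems.

*Table 1. Related results.*

| Reference | Setting | Result |
|---|---|---|
| Balogh and Krstic (2002) | Heat equation, discrete backstepping | Bounded gains, weak limit |
| Banda and Herty (2013); Göttlich and Schillen (2017) | Hyperbolic schemes, dissipative boundaries | Lyapunov decay estimates |
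| Auriol et al. (2019) | PDE under approximated backstepping | Stability of late lumping |
| This paper | Upwind $2\times2$ system | Convergence criterion; optimal rates for ARZ |

### 1.2 Neural operators for control of PDEs

Neural operators (NOs) were introduced into backstepping by Bhan et al. (2024). Zhang et al. (2024) learn the ARZ gain kernels as functions of $\lambda_2$ and regard independence of the mesh as a main advantage. Their stability analysis concerns the PDE. Two questions remain: whether one learned gain stabilizes all fine cell models, and whether a design made for the cell model could do substantially better.

### 1.3 Contributions

All results concern the linear plant (1) and its upwind model (4).

- The discrete backstepping kernel is, to first order, the continuous kernel plus a second kernel multiplied by powers of $-\lambda_1/\lambda_2$. For a nonzero gain, the two routes therefore have the same strong limit exactly when $\lambda_1<\lambda_2$ (Theorem 1).
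- A sufficiently accurate learned gain stabilizes all fine meshes, for every speed ratio (Theorem 2).
- The best decay rate of bounded static linear feedback has order $N$ if $\lambda_1\le\lambda_2$. For ARZ traffic with $\lambda_1>\lambda_2$, it has order $N^{1/3}(\ln N)^{2/3}$ on a homogeneous road and $\ln N$ on a road with a break point (Theorem 3).
- If $\lambda_1>\lambda_2$, arbitrary inputs of bounded energy recover exponential accuracy after an explicit extra time. This time is sharp over the class of couplings (Theorem 4).

Section 2 introduces the models. Section 3 compares the two backstepping designs, and Section 4 treats other controllers. Section 5 evaluates the formulas for a freeway segment, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Boundary Control of the ARZ PDE Model and Its Cell Model

The ARZ model for density $\rho$ and speed $u$ is
$$\rho_t+(\rho u)_x=0,\qquad (\partial_t+u\partial_x)(u-V(\rho))=\frac{V(\rho)-u}{\tau}.$$
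We allow the relaxation time $\tau>0$ to depend on $x$. At a congested equilibrium $(\rho^\star,u^\star)$, the speeds $\lambda_1=u^\star$ and $\lambda_2=-\rho^\star V'(\rho^\star)-u^\star$ are positive. Linearize with constant inflow, and weight the deviation of $u-V(\rho)$ exponentially in $x$. This gives a system of the form
$$w_t+\lambda_1w_x=\lambda_1a(x)v,\quad v_t-\lambda_2v_x=\lambda_2b(x)w,\quad w(0,t)=qv(0,t),\quad v(L,t)=U(t),\tag{1}$$
where $v$ is the speed deviation and
$$a=0,\qquad b(x)=-\frac1{\lambda_2\tau(x)}\exp\Big(-\int_0^x\frac{dy}{\lambda_1\tau(y)}\Big),\qquad q=-\frac{\lambda_2}{\lambda_1}.\tag{2}$$
For constant $\tau$ this is the model of Zhang et al. (2024), with the outlet reflection included in $U$.

Unless stated otherwise, $a,b\in C^2[0,L]$ and $q\ne0$ are arbitrary and real. We write
$$\theta=\lambda_1/\lambda_2,\qquad t_f=L/\lambda_1+L/\lambda_2.$$

### 2.1 Backstepping controller design

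On $\mathcal T=\{0\le\xi\le x\le L\}$, the kernel $K=(K^w,K^v)$ solves
$$\begin{aligned}K^w_x-\theta K^w_\xi&=b(\xi)K^v,& K^w(x,x)&=-b(x)/(1+\theta),\\ K^v_x+K^v_\xi&=\theta a(\xi)K^w,& K^v(x,0)&=\theta qK^w(x,0).\end{aligned}\tag{3}$$

**Lemma 1** (Vazquez et al., 2011; Coron et al., 2013). *System (3) has a unique solution in $C^2(\mathcal T)$. There is a boundedly invertible Volterra transformation $(w,v)\mapsto(\alpha,\beta)$ of $L^2(0,L)^2$, with*
$$\beta=v-\int_0^x(K^ww+K^vv)\,d\xi,$$
*that maps (1) to $\alpha_t+\lambda_1\alpha_x=0$, $\beta_t-\lambda_2\beta_x=0$, $\alpha(0,t)=q\beta(0,t)$. The feedback with gain $K(L,\cdot)$ imposes $\beta(L,t)=0$ and brings the state to zero at time $t_f$.*

**Definition 1.** The *mirror kernel* $\bar K$ is the solution of (3) with $\theta$ replaced by $1/\theta$ and with $a,b,q$ unchanged.

### 2.2 The cell model

Let $h=L/N$, $x_j=jh$, $a_j=a(x_j)$, $b_j=b(x_j)$ and $\Delta t=\sigma h$. The Courant numbers $\nu_i=\sigma\lambda_i$ are fixed in $(0,1)$. The upwind scheme is
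$$\begin{aligned}w_j^{k+1}&=(1-\nu_1)w_j^k+\nu_1(w_{j-1}^k+ha_jv_j^k),& w_0^k&=qv_1^k,\\ v_j^{k+1}&=(1-\nu_2)v_j^k+\nu_2(v_{j+1}^k+hb_jw_j^k),& v_{N+1}^k&=U^k,\end{aligned}\tag{4}$$
for $1\le j\le N$. Its state is $X=(w_j,v_j)_{j=1}^N$. We use $\|y\|^2=h\sum_j|y_j|^2$ for grid functions and $\|U\|^2=\Delta t\sum_k|U^k|^2$ for inputs. Positive constants $C,c$ are independent of $N$, and all statements are for sufficiently large $N$.

A static feedback has the form
$$U=\kappa w_N+h\sum_{j=1}^N(G_j^ww_j+G_j^vv_j),\tag{5}$$
and $M$ denotes its closed-loop matrix. Set
$$p_i=1/\nu_i,\quad D_i=p_i(p_i-1),\quad A=1+p_1(z-1),\quad B=1+p_2(z-1),\quad Z=\frac1{AB}.$$
Direct calculation gives
$$B=\theta A+1-\theta,\qquad |A|^2=1-p_1(1-|z|^2)+D_1|z-1|^2,\tag{6}$$
and the analogous formula for $|B|^2$. If $z$ is the forward time shift, (4) reads
$$Aw_j=w_{j-1}+ha_jv_j,\qquad Bv_j=v_{j+1}+hb_jw_j.\tag{7}$$
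Let $\Phi_j^w(z),\Phi_j^v(z)$ be the rational solution of (7) with $\Phi_0^w=q$ and $\Phi_1^v=1$.

**Lemma 2.** *The $2N$ functions $\Phi_j^w,\Phi_j^v$, $1\le j\le N$, are linearly independent. Moreover,*
$$\chi(z):=\frac{\det(z-M)}{(z-1+\nu_1)^N(z-1+\nu_2)^N}=B^{-N}\Big(\Phi_{N+1}^v-\kappa\Phi_N^w-h\sum_j(G_j^w\Phi_j^w+G_j^v\Phi_j^v)\Big).\tag{8}$$

*Proof.* By induction, $\Phi_j^v$ has degree exactly $j-1$ at infinity, and $\Phi_j^w$ has degree at most $j-2$. At $A=0$, the pole of $\Phi_j^v$ has order at most $j-1$. The pole of $\Phi_j^w$ has order exactly $j$, with leading coefficient $(q+ha_1)\prod_{i<j}(1-h^2a_{i+1}b_i)\ne0$. So each member of the list $\Phi_1^v,\Phi_1^w,\Phi_2^v,\dots$ exceeds its predecessors in degree or in pole order. This proves independence.

Let $M_0$ be the open-loop matrix and $e$ the input vector. Then $(z-M_0)^{-1}e=\Phi/\Phi_{N+1}^v$ has $2N$ independent, strictly proper components. Their least common denominator thus has degree at least $2N$. It divides both $\det(z-M_0)$ and $A^N\Phi_{N+1}^v$, which have degree $2N$, so these two polynomials are proportional. Comparing leading coefficients and using the rank-one determinant formula gives (8). ∎

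**Lemma 3.** *Let $0<\nu<1$, $n\Delta t\le T$ and*
$$y_j^{k+1}=(1-\nu)y_j^k+\nu y_{j-1}^k+\Delta t\,(Ey^k+f^k)_j,$$
*where $E$ is lower triangular with entries $O(h)$. With $\nabla y_j=y_j-y_{j-1}$,*
$$\max_{k\le n}\|y^k\|^2+\sum_{k<n}\big(\Delta t|y_N^k|^2+\|\nabla y^k\|^2\big)\le C\|y^0\|^2+C\Delta t\sum_{k<n}\big(|y_0^k|^2+\|f^k\|^2\big).$$
*If $f=0$, $y_0=0$ and $\nu n\ge(1+\eta)N$ for a fixed $\eta>0$, then $\|y^n\|\le e^{-cN}\|y^0\|$.*

*Proof.* For the first claim, sum the identity
$$((1-\nu)y_j+\nu y_{j-1})^2=(1-\nu)y_j^2+\nu y_{j-1}^2-\nu(1-\nu)(\nabla y_j)^2$$
and apply Gronwall's inequality. For the second, one step has norm at most $1-\nu(1-e^{-\mu})+C\Delta t$ in the weighted norm $\|e^{-\mu j}y_j\|$. Hence $\|y^n\|\le Ce^{\mu N-\nu n(1-e^{-\mu})}\|y^0\|$. Take $\mu>0$ small. ∎

Apply Lemma 3 to $v$, with the indices reversed, and then to $w$. Gronwall's inequality gives
$$\max_{k\le n}\|X^k\|^2+\sum_{k<n}\|\nabla w^k\|^2\le C(\|X^0\|^2+\|U\|^2).\tag{9}$$
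Under (5) with $\kappa=0$ and $\|G\|$ bounded, the same argument absorbs the term $\|U\|^2$.

## 3. Backstepping Gain Kernels on the Cell Model

### 3.1 Exact discrete kernels

The denominator in (8) is the characteristic polynomial of the upwind scheme for the target system of Lemma 1. Any feedback that makes (4) similar to this discretized target must therefore satisfy $\chi\equiv1$.

**Definition 2.** A *discrete backstepping gain* is a gain $G$ for which $\chi\equiv1$, with $\kappa=0$.

To construct it, put
$$\beta_{j+1}=v_{j+1}-h\sum_{i=1}^j(P_{j,i}w_i+Q_{j,i}v_i),\qquad0\le j\le N.\tag{10}$$
By (6) and (7), $Bw_i=\theta(w_{i-1}+ha_iv_i)+(1-\theta)w_i$. Comparing coefficients, we obtain $B\beta_j=\beta_{j+1}$ for $1\le j\le N$ if
$$\begin{aligned}P_{j+1,i}&=\theta P_{j,i+1}+(1-\theta)P_{j,i}+hb_iQ_{j,i},&&1\le i\le j,\\ Q_{j+1,i}&=Q_{j,i-1}+h\theta a_iP_{j,i},&&1\le i\le j+1,\end{aligned}\tag{11}$$
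with the boundary values
$$P_{j,j}=-b_j,\qquad P_{j,j+1}=0,\qquad Q_{j,0}=\theta qP_{j,1}.\tag{12}$$
Thus designing on the cell model amounts to solving (3) by an explicit scheme with Courant number $\theta$. No choice of $\Delta t$ changes this number.

**Theorem 1.** *The discrete backstepping gain exists, is unique, and equals $G_i=(P_{N,i},Q_{N,i})$. Uniformly for $1\le i\le j\le N$,*
$$\begin{aligned}P_{j,i}&=K^w(x_j,x_i)+(-\theta)^{j-i}\bar K^w(x_j,x_i)+O(h)(1+\theta^{j-i}),\\ Q_{j,i}&=K^v(x_j,x_i)+(-\theta)^{j-i+1}\bar K^v(x_j,x_i)+O(h)(1+\theta^{j-i}).\end{aligned}\tag{13}$$
*If $K(L,\cdot)\not\equiv0$, the following trichotomy holds.*

1. *For $\lambda_1<\lambda_2$, $\|G-K(L,\cdot)\|\le C\sqrt h$.*
2. *For $\lambda_1=\lambda_2$, the step functions $G$ converge to $K(L,\cdot)$ weakly but not strongly in $L^2$.*
3. *For $\lambda_1>\lambda_2$, $\|G\|\ge e^{cN}$.*

*Proof.* Applied to $\Phi$, the transformation (10) gives $\beta_1=1$ and hence $\beta_{N+1}=B^N$. So $\chi\equiv1$ by (8). Uniqueness follows from the independence in Lemma 2.

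The recursion has an exact symmetry. The substitution
$$P_{j,i}=(-\theta)^{j-i}P'_{j,i},\qquad Q_{j,i}=(-\theta)^{j-i+1}Q'_{j,i}$$
turns (11)–(12) into the same system with $1/\theta$ in place of $\theta$. It also exchanges the two main terms of (13). It therefore suffices to prove (13) for $\theta\le1$.

Extend $K$ and $\bar K$ to $C^2$ functions near $\mathcal T$. By Taylor's formula, the samples of $K$ satisfy (11) up to $O(h^2)$ and the last condition of (12) up to $O(h)$. By the symmetry, so do the terms of (13) containing $\bar K$. On the diagonal,
$$K^w+\bar K^w=-b,\qquad K^w-\theta^{-1}\bar K^w=0.$$
Hence the sum of the two main terms also satisfies the first two conditions of (12) up to $O(h)$.

Let $e_j$ be the largest error in $P$ up to level $j$, including boundary values. Following the second line of (11) back to $i=0$ bounds the error in $Q$ by $C(e_j+h)$. The weights $\theta$ and $1-\theta$ are nonnegative, so
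$$e_{j+1}\le\max\{Ch,\ (1+Ch)e_j+Ch^2\}.$$
Thus $e_N=O(h)$, which proves (13). Cases 1 and 2 follow, since $\bar K=K$ when $\theta=1$.

For case 3 we show that $\bar K(L,\cdot)\not\equiv0$. For $s\in\mathbb C$, solve
$$w'=-sw/\theta+av,\qquad v'=sv-bw,\qquad(w,v)(0)=(q,1).$$
Lemma 1 maps this solution to $(qe^{-sx/\theta},e^{sx})$. These pairs span a dense subspace of $L^2(0,L)^2$, by uniqueness for the two-sided Laplace transform. Hence $K(L,\cdot)\equiv0$ if and only if $e^{-sL}v(L;s)\equiv1$.

The equations for $e^{-sx}(w,v)$ contain $s$ and $\theta$ only through $(1+1/\theta)s$. So this condition does not depend on $\theta$, and $\bar K(L,\xi)\neq0$ on some interval. Formula (13) on that interval gives exponential growth. ∎

**Remark 1.** For the ARZ model with constant $\tau$, substitution in (3) gives
$$K^w=\frac{e^{-\xi/(\tau\lambda_1)}}{\tau(\lambda_1+\lambda_2)},\qquad K^v=-\frac1{\tau(\lambda_1+\lambda_2)},\qquad\bar K=(\theta K^w,K^v/\theta).$$
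The main terms of the discrete gains are therefore
$$K^w(L,x_i)\big(1-(-\theta)^{N-i+1}\big),\qquad K^v(L,x_i)\big(1-(-\theta)^{N-i}\big).$$

### 3.2 Closed loop with exact and NO-approximated gains

**Theorem 2.** *Let $T>t_f$, $n=\lfloor T/\Delta t\rfloor$ and $\kappa=0$.*

1. *If $\lambda_1\le\lambda_2$, the discrete backstepping gain gives $\|M^n\|\le e^{-cN}$.*
2. *For any speeds, every gain with $\|G-K(L,\cdot)\|\le\epsilon\le1$ gives $\|M^n\|\le C(\epsilon+\sqrt h)$, with $C$ independent of $\epsilon$.*

*In both cases $\|M^k\|\le C$ for $k\le n$.*

*Proof.* The last claim is (9). Define $\beta$ by (10), using the exact kernels in case 1 and the samples of $K$ in case 2. Both arrays are bounded. Write $B\beta_j=\beta_{j+1}+hr_j$.

In case 1, $r=0$ and $\beta_{N+1}=0$. In case 2, $|\beta_{N+1}|\le\epsilon\|X\|$. The coefficients of $w_i$ and $v_i$ in $r_{j+1}$ are the defects of the samples in (11)–(12). They are $O(h^2)$, with these exceptions:

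- those of $v_1$ and $v_{j+1}$ are $O(h)$;
- that of $w_j$ is $\theta K^w(x_j,x_j)+O(h)$;
- that of $w_{j+1}$ is $-\theta K^w(x_j,x_j)+O(h)$.

For $j=0$, the term in $w_0=qv_1$ comes from $Q_{1,1}$. Since $h|v_1|\le\sqrt h\|X\|$, we get $\|r\|\le C\|\nabla w\|+C\sqrt h\|X\|$. By (9), $\Delta t\sum_k\|r^k\|^2\le Ch\|X^0\|^2$.

Let $\delta=e^{-cN}\|X^0\|$ in case 1 and $\delta=(\epsilon+\sqrt h)\|X^0\|$ in case 2. Fix $t_1\in(L/\lambda_2,\,T-L/\lambda_1)$. Split $\beta$ into its free and forced parts and apply Lemma 3. On $[t_1,T]$, both $\|\beta\|$ and the $L^2$ norm in time of $\beta_1=v_1$ are $O(\delta)$.

By Gronwall's inequality, solving (10) for $v$ gives $v=\beta+E_1\beta+E_2w$, where $E_1,E_2$ are lower triangular with entries $O(h)$. So on $[t_1,T]$ the equation for $w$ has the form of Lemma 3, with inflow and source of size $O(\delta)$. Hence $\|w^n\|=O(\delta)$, and then $\|v^n\|=O(\delta)$. ∎

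**Remark 2.** A neural operator that approximates $K(L,\cdot)$ uniformly, to a small fixed accuracy, therefore stabilizes all fine meshes with a common exponential rate. For $\lambda_1>\lambda_2$ and nonzero gain, the discrete backstepping gains cannot serve as its training labels, because they have no bounded limit.

## 4. Limits of Other Designs on the Cell Model

### 4.1 Static feedback with bounded gains

Theorem 1 concerns one target spectrum. We now optimize over all of them. With $r(M)$ the spectral radius, the best decay rate is
$$\omega_N(\Lambda)=\sup\Big\{-\frac{\ln r(M)}{\Delta t}:\ |\kappa|+\|G\|\le\Lambda\Big\}.$$

**Definition 3.** The coefficient $b$ has a *break point* $x_*\in(0,L)$ if it is $C^\infty$ on $[0,x_*]$ and on $[x_*,L]$, but not on $[0,L]$.

In (2), this happens when $\tau$ is smooth on both sides of $x_*$ and one of its derivatives jumps there, however high its order.

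**Theorem 3.** *Fix a sufficiently large $\Lambda$.*

1. *If $\lambda_1\le\lambda_2$, then $\omega_N\asymp N$.*
2. *If $\lambda_1>\lambda_2$, $a=0$, $b\in C^\infty[0,L]$ and $b(L)\ne0$, then $\omega_N\le CN^{1/3}(\ln N)^{2/3}$. For the ARZ model with constant $\tau$ and $\lambda_1>\lambda_2$,*
$$\omega_N\asymp N^{1/3}(\ln N)^{2/3}.$$
3. *If $\lambda_1>\lambda_2$, $a=0$ and $b$ has a break point, then $\omega_N\asymp\ln N$.*

*Proof.* In case 1, the discrete backstepping gain is bounded and gives $r(M)=1-\nu_1$. Conversely, every admissible gain has $\operatorname{tr}M=N(2-\nu_1-\nu_2)+O(\sqrt h)$, so $r(M)\ge c$.

The lower bound in case 3 follows from $r(M)^n\le\|M^n\|$ and Theorem 2 with $\epsilon=0$. The remaining three bounds are proved in Appendix A. ∎

In cases 2 and 3, bounded gains cannot confine the spectrum to any fixed disc of radius less than one. In case 3, sampling the continuous gain already attains the optimal order.

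### 4.2 Arbitrary control inputs

We next allow any input, including the output of a nonlinear, dynamic or learned controller. For $\lambda_1\le\lambda_2$, Theorem 2 gives exponential accuracy at every time after $t_f$. For $\lambda_1>\lambda_2$, define
$$t_e=\frac{L(\lambda_1-\lambda_2)}{(1-\nu_2)\lambda_1^2+(1-\nu_1)\lambda_2^2}.\tag{14}$$
This extra time does not shrink as the mesh is refined.

**Theorem 4.** *Let $\lambda_1>\lambda_2$ and $n=\lfloor T/\Delta t\rfloor$.*

1. *If $T>t_f+t_e$, there is an input, linear in $X^0$, with $\|U\|\le C\|X^0\|$ and $\|X^n\|\le e^{-cN}\|X^0\|$.*
2. *Let $a=0$, and let $b$ have a break point with*
$$T<\frac L{\lambda_1}+\frac{x_*}Lt_f<t_f+t_e.$$
*For every $\Lambda>0$ there is $C$ such that, on every fine mesh, some $X^0$ of norm one satisfies $\|X^n\|\ge N^{-C}$ for all inputs with $\|U\|\le N^\Lambda$.*

The proof is in Appendix B. For every $T<t_f+t_e$, a position $x_*$ as in case 2 exists. So $t_f+t_e$ is the exact worst-case threshold, already within the ARZ family (2).

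## 5. Example

Zhang et al. (2024) use $L=500$ m and $V(\rho)=v_f(1-\rho/\rho_m)$, with $v_f=144$ km/h and $\rho_m=160$ veh/km. Here $\lambda_1=\lambda_2$ at $\rho^\star=2\rho_m/3\approx106.7$ veh/km. Their training range, 90 to 130 veh/km, contains both regimes.

At $\rho^\star=120$ veh/km we have $\theta=1/2$. The mirror term is then confined to a few cells at the outlet.

At $\rho^\star=90$ veh/km we have $\theta=3.5$. With 25 cells of 20 m, the main term of $G_1^w$ is about $4\times10^{13}$ times the continuous gain. With $\Delta t=1$ s, we get $t_f\approx128.6$ s and $t_e\approx26.8$ s. These values come from Remark 1 and (14), without simulation.

## 6. Conclusion

For the upwind model and a nonzero gain, discretization and backstepping commute in $L^2$ exactly when congestion waves are faster than vehicles. When vehicles are faster, the discrete backstepping gain diverges. For ARZ traffic with smooth relaxation time, no other bounded static gain then restores a decay rate of order $N$. Sampled and accurately learned continuous gains remain stabilizing in both regimes.

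The analysis is linear and assumes constant speeds and one common grid. Nonlinear cell models, multi-class traffic and the critical time $T=t_f+t_e$ are not covered.

## Appendix A. Proof of Theorem 3

Throughout this appendix, $a=0$, $\theta>1$ and $|\kappa|+\|G\|\le\Lambda$. By (6), $|B|\le1$ implies $|A|\le1$, and $|A|\ge1$ implies $|B|\ge1$.

### A.1 Preliminaries

Equation (7) gives
$$\Phi_j^w=qA^{-j},\qquad\Phi_{j+1}^v=B^jd_j,\qquad d_j=1-qh\sum_{i=1}^jb_iZ^i.$$
Put $c_N=1$ and $c_j=-hG_{j+1}^v$ for $j<N$. Then
$$\chi=\sum_{j=0}^Nc_jB^{j-N}d_j-qB^{-N}\Big(\kappa A^{-N}+h\sum_jG_j^wA^{-j}\Big).\tag{A1}$$
This is a combination of monomials $A^{-i}B^{-l}$ with $0\le i,l\le N$. The absolute values of its coefficients have sum at most $C$.

**Lemma 4.** *Let $\gamma\to\infty$ and $\gamma=o(N)$. If $r(M)<e^{-4\gamma/N}$, then $\ln|\chi|\le C\gamma^{2/3}$ for $|z|\ge e^{-\gamma/N}$.*

*Proof.* Write $z=e^{\zeta/N}$. We have $|A(z)|\ge A(|z|)$, and likewise for $B$. So (A1) gives $|\chi|\le e^{C\gamma}$ for $\operatorname{Re}\zeta\ge-4\gamma$. For $\operatorname{Re}\zeta\ge\zeta_0\ge1$, the Cauchy–Schwarz inequality gives $|\chi-1|\le C\zeta_0^{-1/2}$. Fix $\zeta_0$ so that this is at most $1/2$.

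By hypothesis, $\log\chi$ is analytic for $\operatorname{Re}\zeta\ge-4\gamma$, with $|\log\chi|\le1$ for $\operatorname{Re}\zeta\ge\zeta_0$. Apply the Borel–Carathéodory inequality on discs of radius $4\gamma$ centered on $\operatorname{Re}\zeta=\zeta_0$. It gives $|\log\chi|\le C\gamma$ for $\operatorname{Re}\zeta\ge-2\gamma$. For $\operatorname{Re}\zeta\ge-\gamma$, the three-lines theorem then gives
$$|\log\chi|\le(C\gamma)^{(\zeta_0+\gamma)/(\zeta_0+2\gamma)}\le C\gamma^{2/3}.\qquad∎$$

For a smooth function $f$ on $\mathbb R$ and a fixed integer $J$, define
$$I_j[f]=-hZ\sum_{k=0}^{J-1}\frac{\nabla^kf_j}{(1-Z)^{k+1}}.$$
This is rational in $z$, with poles only where $AB=1$. Telescoping in $k$ gives
$$Z^iI_i[f]-Z^{i-1}I_{i-1}[f]=hZ^i\Big(f_i-\frac{\nabla^Jf_i}{(1-Z)^J}\Big).\tag{A2}$$
Smooth coefficients are extended smoothly when (A2) is applied to them.

### A.2 Upper bound in case 2

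Let $\gamma=C_1N^{1/3}(\ln N)^{2/3}$, and suppose that $r(M)<e^{-4\gamma/N}$. By (A1), the polynomial $H=(AB)^N\chi$ is bounded by $C$ on $|B|\le1$.

Consider the arc $|B|=1-\gamma/(2N)$, $|\arg B|\le\frac12\sqrt{\gamma/N}$. It lies in $|z|\ge e^{-\gamma/N}$, so Lemma 4 gives $|H|\le e^{-\gamma/3}$ there. The Poisson inequality for $\ln|H|$ on that circle yields
$$|H|\le Ce^{-c\gamma\sqrt{\gamma/N}}=CN^{-cC_1^{3/2}}\qquad\text{for }|B|\le\tfrac12,\tag{A3}$$
where $c$ is absolute.

On this smaller disc, $|AB|\le1/2$ and $A^N$ is exponentially small. Summing (A2) in (A1) gives $H=H_J+O(h^J)$ there, with
$$H_J=-q\Big(\sum_{j=0}^Nc_jA^{N-j}I_j[b]+\kappa+h\sum_jG_j^wA^{N-j}\Big).$$
Since $AB-1=(A-1)(\theta A+1)$, the function $H_J$ is analytic on $\{|A|<1,\ A\ne-1/\theta\}$. It is bounded on compact subsets, uniformly in $N$.

Fix a small circle around $A=-1/\theta$. On it, $I_j[b]=hb_j/(1-AB)+O(h^2)$ and $\sum_{j<N}|c_j||A|^{N-j}=O(\sqrt h)$. Hence
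$$H_J=-\frac{qhb(L)}{1-AB}+\text{polynomial}+O(h^{3/2}),\qquad\text{so}\qquad\Big|\oint H_J\,dA\Big|\ge ch.$$
On the other hand, the two-constants theorem bounds $|H_J|$ on this circle by $C(\max_{|B|\le1/2}|H_J|)^\eta$, where $\eta>0$ depends only on the geometry. Choose $J\ge2/\eta$, and then $C_1$ so that (A3) is $O(h^J)$. The integral is then $O(h^2)$, a contradiction.

Thus $r(M)\ge e^{-4\gamma/N}$. Since $N\Delta t=\sigma L$, we obtain $\omega_N\le4\gamma/(\sigma L)$. ∎

### A.3 Lower bound in case 2

Here $b_j=b_0\varrho^j$ with $\varrho=e^{-h/(\tau\lambda_1)}$. Put $\mu=qhb_0\varrho$. Summing the geometric series gives
$$\Phi_{j+1}^v=\frac{(AB-\varrho-\mu)B^j+\mu(\varrho/A)^j}{AB-\varrho}.$$
Factor
$$\theta(AB-\varrho)=(B-B_0)(B-B_0'),\qquad\theta(AB-\varrho-\mu)=(B-B_1)(B-B_1').$$
The roots are real, with $1-B_0\asymp h$, $B_0'=-\theta+O(h)$ and $\varepsilon:=B_1-B_0=B_0'-B_1'=O(h)$. Let $A'=-1/\theta+O(h)$ be the value of $A$ at $B=B_0'$.

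*Choice of the gains.* Take $\kappa=0$ and $c_j=\varepsilon B_1^{N-1-j}$ for $j<N$, so that $G^v$ is bounded. The polynomial $R(y)=\sum_{j\le N}c_jy^j$ satisfies $(y-B_1)R(y)=y^N(y-B_0)-\varepsilon B_1^N$. Consequently,
$$\sum_jc_j\Phi_{j+1}^v=B^N\Big(1+\frac\varepsilon{B-B_0'}\Big)+E,\qquad E=\frac{\theta\mu R(\varrho/A)-\varepsilon B_1^N(B-B_1')}{(B-B_0)(B-B_0')}.$$
The left side has a finite pole only at $A=0$. So $E$ is regular at $B_0$ and has residue $-\varepsilon(B_0')^N$ at $B_0'$.

Let $F$ be a real polynomial of degree at most $N$, with $F(A')=1$ and $|F|\le CN^{1/4}$ on the unit circle. Set
$$\Psi=E+\frac{\varepsilon\varrho^NA^{-N}F(A)}{B-B_0'}.$$
The pole at $B_0'$ cancels because $A'B_0'=\varrho$. Also $\Psi$ vanishes at infinity. Hence $\Psi=qh\sum_{j=1}^NG_j^wA^{-j}$ for a real gain $G^w$.

On $|A|=1$ we have $|\Psi|\le Ch/|B-B_0|+ChN^{1/4}$, whose $L^2$ norm is $O(\sqrt h)$. By Parseval's identity, $\|G^w\|\le C$. For these gains,
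$$\chi=1+\varepsilon\,\frac{1-\varrho^NZ^NF(A)}{B-B_0'}.\tag{A4}$$

*Choice of $F$.* Let $\gamma=c_*N^{1/3}(\ln N)^{2/3}$ and $\Omega=\{|A|\le1,\ |z|\ge e^{-\gamma/N}\}$. By (6), there is $C_0$ independent of $c_*$ such that
$$|A-1|\le C_0\sqrt{\gamma/N},\qquad|Z|^N\le e^{C_0\gamma}\qquad\text{on }\Omega.$$
Put $k=\lceil C_0\gamma\rceil$, $\delta=3C_0\sqrt{\gamma/N}$ and
$$f(A)=\Big(\frac{1-A}{1-A+\delta}\Big)^k.$$
Then $|f|\le1$ for $|A|\le1+\delta/2$, and $|f|\le3^{-k}$ on $\Omega$. If $c_*$ is small, also $f(A')\ge e^{-k\delta}\ge N^{-1/4}$.

The Taylor polynomial $f_N$ of degree $N$ differs from $f$ by at most $C\delta^{-1}(1+\delta/2)^{-N}\le3^{-k}$ on the unit disc. So $F=f_N/f_N(A')$ is admissible, and $|Z^NF|\le CN^{1/4}$ on $\Omega$. The same bound holds for $|A|\ge1$, by the maximum principle for $A^{-N}F$.

The point where $B=B_0'$ tends to $z=1-\nu_1-\nu_2\in(-1,1)$. Thus (A4) gives $\chi=1+O(N^{-3/4})$ for all $|z|\ge e^{-\gamma/N}$. Hence $r(M)<e^{-\gamma/N}$. ∎

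### A.4 Upper bound in case 3

We examine frequencies at which the scheme damps the two waves differently. Let $\ell=C_1\ln N$, fix $s_0>0$, and write
$$z=\exp\big(\mathrm i\sqrt{2\ell/N}+\ell s/N\big),\qquad-s_0\le\operatorname{Re}s\le0,\quad|\operatorname{Im}s|\le\ell.\tag{A5}$$
Since $\ln(1+p(e^y-1))=py-p(p-1)y^2/2+O(y^3)$, we have uniformly
$$N\ln|A|=\ell(p_1\operatorname{Re}s+D_1)+o(1),\qquad N\ln|B|=\ell(p_2\operatorname{Re}s+D_2)+o(1).\tag{A6}$$
Moreover $h/|1-Z|\asymp\iota:=(N\ell)^{-1/2}$.

Let $b^\pm$ be smooth extensions of the two pieces of $b$. Let $m$ be the first order at which their derivatives differ at $x_*$, and put $j_*=\lfloor x_*/h\rfloor$. Summing (A2) on each piece, with $J>m$, gives
$$d_j=g_0+\mathbf 1_{j\ge j_*}\,gZ^{j_*}+\psi_jZ^j+O(\iota^Je^{C\ell}).\tag{A7}$$
Here $g_0=1+qI_0[b^-]=1+O(\iota)$, $\psi_j=-qI_j[b^\pm]=O(\iota)$ and $g=qI_{j_*}[b^+-b^-]$. All three are analytic in $s$.

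At $j_*$, the differences $\nabla^k(b^+-b^-)$ are $O(h^m)$ for $k<m$, of exact order $h^m$ for $k=m$, and $O(h^k)$ for $k>m$. So the term $k=m$ dominates $g$, and
$$|g|\asymp\iota^{m+1},\qquad|g|\ge N^{-m-1}.$$
Once $C_1$ is fixed, $J$ can be chosen to make the remainder in (A7) smaller than any prescribed power of $1/N$.

**Lemma 5.** *Let $\ell\to\infty$. Let $f$ be analytic on $\{s_1\le\operatorname{Re}s\le s_2,\ |\operatorname{Im}s|\le\ell\}$, with $s_1<s_2$ fixed and $|f|\le e^{C\ell}$. Then $f$ cannot tend uniformly to $0$ on one vertical side and to $1$ on the other.*

*Proof.* Otherwise $f(1-f)e^{s^2}$ tends to zero on all four sides. By the maximum principle, $f(1-f)\to0$ on $[s_1,s_2]$. But $\operatorname{Re}f=1/2$ somewhere on this segment, and there $|f(1-f)|\ge1/4$. ∎

Take $s_0=p_2$, and suppose that $r(M)<e^{-4p_2\ell/N}$ along a sequence of meshes. Lemma 4 gives $|\chi|\le N$ on (A5). Since $p_2>p_1$, we can choose
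$$-\frac{D_2}{p_2}<s_1<-\frac{D_1+D_2}{p_1+p_2}<s_2:=-\frac{D_1}{p_1}.$$
Between these two lines, $|B|^N\ge e^{c\ell}$. Inserting (A7) in (A1) gives
$$\chi=gZ^{j_*}R_*+B^{-N}\Psi_*+O(1),$$
where
$$R_*=\sum_{j\ge j_*}c_jB^{j-N},\qquad\Psi_*=\sum_jc_j\psi_jA^{-j}-q\Big(\kappa A^{-N}+h\sum_jG_j^wA^{-j}\Big).$$
By the Cauchy–Schwarz inequality, $R_*=1+O(\ell^{-1/2})$. Define $f=-B^{-N}\Psi_*/(gZ^{j_*}R_*)$. It is analytic and bounded by $e^{C\ell}$.

On $\operatorname{Re}s=s_2$, we have $|A|^N\asymp1$ and $|\Psi_*|\le C$. Hence
$$|f|\le CN^{m+1}|B|^{j_*-N}\le CN^{m+1}e^{-c\ell}.$$
On $\operatorname{Re}s=s_1$, we have $|Z|^{j_*}\ge e^{c\ell}$. Hence $|f-1|\le CN^{m+2}e^{-c\ell}$.

The exponent $c$ is independent of $C_1$. For large $C_1$, these bounds contradict Lemma 5. Thus $\omega_N\le C\ln N$. ∎

## Appendix B. Proof of Theorem 4

Put $\vartheta=D_2/(D_1+D_2)$. Since $p_2>p_1$, direct calculation gives
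$$\tfrac12<\vartheta<1,\qquad\vartheta(p_1+p_2)>p_2,\qquad t_f+t_e=\frac L{\lambda_1}+\vartheta t_f=N\Delta t\,\big(p_1+\vartheta(p_1+p_2)\big).\tag{B1}$$

Use the transform $\hat y=\sum_ky^kz^{-k-1}$, and write $\varphi=\hat v_1$. It adds $p_1w_j^0$ and $p_2v_j^0$ to the right sides of (7). For $0\le j\le N$, define
$$Y_j=\begin{pmatrix}\hat w_j+p_1w_{j+1}^0\\ \hat v_{j+1}\end{pmatrix},\qquad f_j=\begin{pmatrix}p_1w_{j+1}^0\\-p_2v_j^0\end{pmatrix},\qquad S_j=\begin{pmatrix}Z&ha_jZ\\-hb_jZ&1-h^2a_jb_jZ\end{pmatrix},$$
with $w_{N+1}^0=v_0^0=0$. Then $Y_j=BS_jY_{j-1}+f_j$. With $S_{j,m}=S_j\cdots S_{m+1}$, this gives
$$Y_j=B^jS_{j,0}\binom q1\varphi+\sum_{m=0}^jB^{j-m}S_{j,m}f_m.\tag{B2}$$

### B.1 Construction of the input

The entries of $S_{j,m}$ are polynomials in $Z$ of degree at most $j-m$. Their coefficients have absolute sum at most $(1+Ch)^N\le C$. The second row $\pi_m=(\pi_m^1,\pi_m^2)$ of $S_{N,m}$ satisfies
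$$\pi_N=(0,1),\qquad\pi_{m-1}^1=Z(\pi_m^1-hb_m\pi_m^2),\qquad\pi_{m-1}^2=\pi_m^2+ha_m\pi_{m-1}^1.$$
Its constant term is $(0,1)$. If $\mu_m$ is the largest modulus of its other coefficients, then $\mu_{m-1}\le(1+Ch)\max(\mu_m,Ch)$. So these coefficients are $O(h)$.

Let $d=q\pi_0^1+\pi_0^2$. By Gronwall's inequality, the Taylor coefficients of $1/d$ of orders $1,\dots,N$ are also $O(h)$.

Set $k_m=\lfloor\vartheta(N-m)\rfloor+1$. Let $g_m(Z)$ be the Taylor polynomial of $\pi_mf_m/d$ of degree $k_m-1$. Then
$$\pi_mf_m-dg_m=Z^{k_m}r_m(Z),$$
where $r_m$ has degree at most $N$ and coefficients $O(h|f_m|)$. Define
$$\hat U=\sum_{m=0}^NB^{N-m}Z^{k_m}r_m(Z).$$
This function is analytic for $|z|\ge1$. It vanishes at infinity because $2k_m>N-m$. So it is the transform of an input. The second component of (B2) at $j=N$ then gives
$$\varphi=-\sum_mB^{-m}g_m(Z).\tag{B3}$$

*Energy.* On $|z|=1$, formula (6) and Bernoulli's inequality give $|B|^{D_1}\le|A|^{D_2}$ and $|Z|\le1$. Hence $|B^{N-m}Z^{k_m}|\le1$ there.

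The function $Z$ maps $|z|>1$ into the unit disc and vanishes at infinity. By Littlewood's subordination theorem, the $L^2$ norm of $r_m(Z(z))$ on $|z|=1$ is at most the $\ell^2$ norm of the coefficients of $r_m$. Therefore
$$\Big(\sum_k|U^k|^2\Big)^{1/2}\le C\sqrt h\sum_m|f_m|\le C\Big(\sum_m|f_m|^2\Big)^{1/2},$$
which is $\|U\|\le C\|X^0\|$.

*Accuracy.* By (B2) and (B3), each component of $\hat X$ is a combination of monomials $A^{-i}B^l$ with $i\ge0$. The coefficients have absolute sum at most $CN\|X^0\|$. Every monomial satisfies
$$ip_1+|l|p_2\le N\big(p_1+\vartheta(p_1+p_2)\big).\tag{B4}$$
If $l\ge0$, this follows from $i+l\le N$ and (B1). If $l<0$, the monomial is $B^{j-m}Z^i$ with $i\le j+\vartheta(N-m)$. The left side is then at most $jp_1+mp_2+\vartheta(N-m)(p_1+p_2)$, and (B1) applies again.

Consider the Jordan curve $\Gamma=\{|\zeta|\le1:\ |1+\zeta|^2=4|\zeta|\}$, which is rectifiable and encloses $[0,1)$. For $\zeta\in\Gamma\setminus\{1\}$, the function
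$$p\mapsto|1+p(\zeta-1)|^2-|\zeta|^{2p}$$
vanishes at $0,\frac12,1$ and has positive third derivative. It is thus nonnegative for $p\ge1$ and nonpositive for $p\le0$. Since $\operatorname{Re}\zeta\le1$,
$$|\zeta|^p\le|1+p(\zeta-1)|\le|1-p(\zeta-1)|\le|\zeta|^{-p}\qquad(p\ge1).$$

Take $r<1$ close to one, and put $p_i'=r/(r-1+\nu_i)$. Then $A(r\zeta)=A(r)(1+p_1'(\zeta-1))$ and $r^{p_1'}\le A(r)\le1$. So on $r\Gamma$,
$$|z|^{p_1'}\le|A|\le|z|^{-p_1'},$$
and likewise for $B$.

As $r\to1$, we have $p_i'\to p_i$. By (B1), (B4) and $T>t_f+t_e$, we can fix $r$ so that $|z^nA^{-i}B^l|\le r^{cN}$ on $r\Gamma$ for all the monomials. This curve encloses both poles $1-\nu_i$. Cauchy's formula $X^n=\frac1{2\pi\mathrm i}\oint_{r\Gamma}z^n\hat X\,dz$ proves case 1. ∎

### B.2 Sharpness of the extra time

Take $v_1^0=\nu_2$ and all other initial components zero. If the claim fails for the normalization of this state, then for every $C_2$ there are arbitrarily fine meshes and inputs with $\|U\|\le N^\Lambda$ and $\|X^n\|\le N^{-C_2}$.

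Truncate all transforms to $k<n$. Then (B2) holds with $X^0$ replaced by $X^0-z^{-n}X^n$. Put $y=A^NB\hat w_N/q$ and eliminate $\varphi$ at $j=N$. On the rectangle (A5), we obtain
$$d_Ny=1+B^{1-N}\hat U+O(e^{C\ell}N^{-C_2}).\tag{B5}$$
By (9), $|\hat w_N|+|\hat U|\le N^{\Lambda+3}|z|^{-n}$ there. With $g_0,g,m,j_*$ as in (A7), define
$$f=\frac{g_0(1-g_0y)}{gZ^{j_*}}.$$
This function is analytic and bounded by $e^{C\ell}$.

*Left side.* Let $n_*=Np_1+j_*(p_1+p_2)$. The first inequality assumed on $x_*$ gives $n_*-n\ge cN$. By (A6),
$$\ln\big(|z|^{-n}|A|^N|Z|^{-j_*}\big)\le\ell\Big(\frac{n_*-n}N\operatorname{Re}s+2D_1+D_2\Big)+o(1).$$
Choose $s_0$ so large that this is at most $-\ell$ on $\operatorname{Re}s=-s_0$, and that $|Z|^{-j_*}\le e^{-\ell}$ there. On this side, $|f|\le CN^{\Lambda+m+4}e^{-\ell}$.

*Right side.* The second inequality assumed on $x_*$ means $x_*/L<\vartheta$. On $\operatorname{Re}s=0$, (A6) gives
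$$|B|^{-N}|Z|^{-j_*}\asymp\exp\big(-\ell(D_1+D_2)(\vartheta-x_*/L)\big),\qquad|Z|^{N-j_*}\le e^{-c\ell}.$$
Also $d_N\to1$ and $g_0\to1$. Substituting (A7) and (B5), we find
$$f=\frac{g_0}{d_N}\Big(1+O(N^{\Lambda+m+4}e^{-c\ell})+O\big(e^{C\ell}(\iota^J+N^{-C_2})\big)\Big).$$

Choose $C_1$ large, and then $J$ and $C_2$ large. Then $f\to0$ on the left side and $f\to1$ on the right side. This contradicts Lemma 5 and proves case 2. ∎
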